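# A Direct Exchange Proof of the Pairs Theorem for Load Redistribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Message Minimizing Load Redistribution Problem asks how to move the surplus work of overloaded processors to underloaded ones in the fewest messages. The Pairs theorem states that a source and a destination of equal size can be matched, in any solution, without increasing the number of messages. We prove this in one paragraph by repeating a single exchange on four entries of the solution matrix. The proof allows spare capacity and uses no auxiliary instance, partition problem or prior bound on the cost. The usual upper bound on the cost, on which the earlier arguments depend, becomes a corollary. The All-or-Nothing theorem also follows, without a division into cases.

**Key Words:** Load Balancing, Fixed Charge Transportation, Exchange Arguments

**Category:** F.2.2, G.2.1

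## 1 Introduction

When the processors of a parallel computer hold unequal amounts of work, some of it must be shipped from the busy processors to the others. If the target loads are fixed, every plan ships the same volume of data, and plans differ in how many messages they use. Finding a plan with the fewest is the *message minimizing load redistribution problem* (MMLRP) of Haglin and Ford [4].

The problem is $\mathcal{NP}$-hard, so it is useful to know which local decisions are always safe. The central structural result of [4], and the basis of the algorithm they report in operational use for weather forecasting, is the *Pairs theorem*. It says that if one processor's surplus equals another's spare room, then nothing is lost by sending all of the first to the second.

Our purpose is to simplify the proof of this theorem. We move items onto the desired link by repeated swaps. Apart from that link, each swap opens at most one message and closes at least one. When total supply equals total capacity, the last swap closes two, which pays for the link. Spare capacity takes one more sentence.

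[Section 2] fixes the notation and describes the swap. [Section 3] proves the Pairs theorem along with the other theorems of [4], and [Section 4] compares the proof with earlier ones.

## 2 Definitions

An instance $\mathcal{I}=(S,D)$ has $n\ge 1$ sources with *supplies* $S=s_1,\ldots,s_n$ and $m\ge 1$ destinations with *capacities* $D=d_1,\ldots,d_m$. These are non-negative integers with $\sum_i s_i\le\sum_j d_j$. The instance is *balanced* if the two totals are equal. We do not assume this.

A *solution* is an $n\times m$ matrix $X$ of non-negative integers such that

$$\sum_{j=1}^{m}x_{i,j}=s_i\quad\text{for all } i,\qquad\qquad \sum_{i=1}^{n}x_{i,j}\le d_j\quad\text{for all } j.$$

If $x_{i,j}>0$, we say that $i$ *sends to* $j$ and call $(i,j)$ a *message*. The *cost* $|X|$ is the number of messages. A change to $X$ *opens* a message when it makes a zero entry positive, and *closes* one when it makes a positive entry zero.

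### 2.1 The Transportation Problem

The MMLRP is the fixed charge transportation problem in which each link used costs one, whatever it carries. It has also been studied as the teacher assignment problem [5] and, in a closely related form, as the problem of settling debts with few payments [6, 7]. Chen, Li and Liang [1] give recent approximation results.

### 2.2 An Observation

Fix a source $i$ and a destination $j$, and call every message other than $(i,j)$ a *side message*.

Suppose that $x_{i,l}>0$ and $x_{k,j}>0$, where $k\ne i$ and $l\ne j$, and let $t=\min(x_{i,l},x_{k,j})$. A *swap* is the replacement

$$\begin{pmatrix}x_{i,j}&x_{i,l}\\ x_{k,j}&x_{k,l}\end{pmatrix}\ \longrightarrow\ \begin{pmatrix}x_{i,j}+t&x_{i,l}-t\\ x_{k,j}-t&x_{k,l}+t\end{pmatrix}.$$

This is the standard adjustment of a transportation plan around a cycle of length four (cf. [2]). It preserves non-negativity, integrality and all row and column sums, so the result is a solution. It closes at least one of $(i,l)$ and $(k,j)$, and the only side message it can open is $(k,l)$. Hence:

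> $(*)$ A swap never increases the number of side messages, and decreases it if both $(i,l)$ and $(k,j)$ are closed.

## 3 Theoretical Results

### 3.1 $\mathcal{NP}$-completeness

Hardness was proved by Hultberg and Cardoso [5]. The reduction of Haglin and Ford (Theorem 4 in [4]) is already only a few lines long, and we claim no improvement on it. We include it for completeness, with sources and destinations interchanged. Nothing later depends on it.

**Theorem 1.** *It is $\mathcal{NP}$-complete to decide whether an instance has a solution of at most a given cost, even for balanced instances with two destinations.*

*Proof.* The matrix $X$ is a certificate of polynomial size. The PARTITION problem, which is $\mathcal{NP}$-complete [3], asks whether positive integers $a_1,\ldots,a_n$ with sum $2K$ can be divided into two groups of sum $K$. Take $S=a_1,\ldots,a_n$ and $D=K,K$. Every source sends at least one message, so a solution costs at most $n$ exactly when no supply is split. Such solutions are precisely the required divisions. □

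### 3.2 Matching Pairs

A source and a destination with $s_i=d_j$ form a *pair*. The following result is Theorem 6 in [4], where a version for partitions is credited to Hultberg and Cardoso (Theorem 3 in [5]).

**Theorem 2. (Pairs)** *Let $s_i=d_j$, and let $X$ be any solution with $x_{i,j}<s_i$. Then some solution $X'$ has $x'_{i,j}=s_i$ and $|X'|\le|X|$.*

*Proof.* It suffices to reach $x_{i,j}=s_i$ with fewer side messages than at the start. As long as some source $k\ne i$ sends to $j$, we have $x_{i,j}<d_j=s_i$, so $i$ sends to some $l\ne j$ and we can swap. Each swap raises the integer $x_{i,j}$, so the process stops, and by $(*)$ the number of side messages never grows. If now $x_{i,j}=s_i$, then row $i$ and column $j$ have no other positive entry, so the last swap closed both $(i,l)$ and $(k,j)$ and saved a side message. Otherwise, since no other source sends to $j$, we can redirect all the remaining items of $i$ to $j$, which also saves a side message. □

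The reason for counting side messages is that the cost itself may rise along the way. For example, with $S=4,1,3$, $D=4,2,2$ and $i=j=1$, the process may run as follows:

$$\begin{pmatrix}0&2&2\\1&0&0\\3&0&0\end{pmatrix}\to\begin{pmatrix}1&1&2\\0&1&0\\3&0&0\end{pmatrix}\to\begin{pmatrix}2&0&2\\0&1&0\\2&1&0\end{pmatrix}\to\begin{pmatrix}4&0&0\\0&1&0\\0&1&2\end{pmatrix}.$$

The costs are $4,5,5,4$, while the numbers of side messages are $4,4,4,3$.

### 3.3 Upper Bound

Haglin and Ford obtain the following classical bound by analyzing a greedy algorithm (Lemma 5 in [4]), and then use it to prove the Pairs theorem. We can now argue in the opposite direction.

**Corollary 3.** *Every instance has a solution of cost at most $n+m-1$.*

*Proof.* Let $\sigma=\sum_i s_i$. If $\sigma=0$, use the zero matrix. Otherwise add a new source and a new destination, both of size $\sigma$. Let the old sources send everything to the new destination, and let the new source spread its items over the old destinations in any way that fits. This costs at most $n+m$. By Theorem 2, there is a solution of cost at most $n+m$ in which the two new sites deal only with each other. Delete them and their message. □

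### 3.4 Matching Couplets

A source $i$ and two distinct destinations $j,j'$ with $s_i=d_j+d_{j'}$ form a *couplet*. Haglin and Ford show that matching a couplet can be a mistake, but that a partly matched couplet can always be completed (Theorem 7 in [4]). Their proof has two cases, one of which reworks the proof of the Pairs theorem. With swaps a single case is enough.

**Theorem 4. (All-or-Nothing)** *Let $s_i=d_j+d_{j'}$ with $j\ne j'$, and let $X$ be any solution with $0<x_{i,j}+x_{i,j'}<s_i$. Then some solution $X'$ has $x'_{i,j}+x'_{i,j'}=s_i$ and $|X'|\le|X|$.*

*Proof.* By symmetry, assume $x_{i,j}>0$. As long as another source sends to $j$, we have $x_{i,j}<d_j\le s_i$, so we can swap and raise $x_{i,j}$. When this stops, fill any room left in $j$ with items diverted from the other messages of $i$. There are enough of them because $d_j\le s_i$. The number of side messages has not grown, and $(i,j)$ was a message from the start, so the cost has not grown.

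Now $x_{i,j}=d_j$. Set aside destination $j$ and its one message, which leaves source $i$ with supply $d_{j'}$. If the pair $i,j'$ is not yet fully matched, apply Theorem 2 to it. Then restore $j$ and its message. □

### 3.5 Double Split

The remaining result is Theorem 8 in [4], which is proved there by the same exchange.

**Theorem 5.** *If, in a solution $X$, two distinct sources $i,k$ both send to two distinct destinations $j,l$, then some solution $X'$ has $|X'|<|X|$.*

*Proof.* A swap on these four entries closes a message and opens none. □

## 4 Conclusions

### 4.1 Our contribution

We know of two earlier routes to the Pairs theorem.

The first passes through a partition problem [5]. It is also the route taken for debts, where Pătcaş [6] states the rule for pairs and attributes it to Verhoeff [7]. Written out, it begins by showing that the optimum of a balanced instance is $n+m-p$, where $p$ is the largest number of balanced groups into which the sites can be divided. One inequality counts edges in the connected components of a solution, and the other applies the upper bound to each group. The groups are then rearranged so that the pair forms a group of its own. This last step is short, but it needs both halves of the equivalence.

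The second route is that of Haglin and Ford [4]. They prove the upper bound, turn the entries of row $i$ and column $j$ into the sites of a new instance, solve that instance, and transfer the result back to the original solution. Both routes are set in balanced instances, and [4] reduces to that case by adding dummy sources.

The proof of Theorem 2 needs none of these stages. It works on the given matrix with one operation and one count. Its ingredients are old. The swap is standard, and the remark that a final step exhausts two quantities at once appears in the proof of Lemma 5 in [4]. Indeed, the swaps can be read as greedy steps on the auxiliary instance of [4], carried out in place. What we add is the count of side messages, which never rises and so makes both that instance and the separate lemma unnecessary. The whole proof is then about as long as the proof of the upper bound alone, which, as Corollary 3 shows, is essentially a special case of the theorem.

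### 4.2 Open Questions

Observation $(*)$ trades one message for another, and so relies on all links having the same charge. The Pairs theorem fails for arbitrary fixed charges, since the link joining the pair may be prohibitively expensive. We have not investigated the charges that arise from actual interconnection networks. For which of them is it still safe to match a pair of neighboring processors?
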